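# How much can reverberate? Clusters maximise the number of memories with a given stability margin

Claude

*Autonomous unpublished manuscript*

Cluster Reverberation spends a whole module of neurons on each bit it stores. We ask whether some other wiring could hold more patterns equally firmly. For $N$ binary threshold neurons with real weights and thresholds and no self-couplings, we prove that at most $2^{N/(1+\kappa^2)}$ patterns can have normalised stability at least $\kappa>0$ at every neuron. Up to the symmetries of the model, only disjoint, uniform, fully connected modules of $1+\kappa^2$ neurons attain this bound. A network whose capacity in bits falls short of it by a fraction $\delta$ lies within a relative squared distance $O(\delta)$ of a modular one, uniformly in $N$ and $\kappa$. Admitting self-couplings and $\kappa$-stable cycles of any period raises the bound only to $2^{N/\kappa^2}$, and the extremal networks are then rings of modules.

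## 1. Wasteful, or as good as it gets?

In his thesis, Johnson (2011) describes a way for a neural network to retain novel information without changing its synapses (see also Johnson, Marro and Torres, 2013). The neurons are grouped into densely connected modules, and each module sustains whichever state, firing or silent, a stimulus has left it in. The mechanism, called Cluster Reverberation, resists noise because every neuron is held in place by its neighbours. The price is that $N$ neurons in modules of size $n$ store only $N/n$ bits.

This is a repetition code, and repetition is usually a poor way of buying robustness. One might expect overlapping assemblies, inhibition or finely tuned weights to do much better. The thesis shows that clusters are sufficient for robust storage. Are they efficient? And would an efficient network have to contain them?

Earlier work on capacity addresses rather different questions. Gardner (1988) found how many prescribed random patterns can be stored with a given stability $\kappa$. Metastable states have been counted for random couplings (Tanaka and Edwards, 1980) and, with a margin, on random regular graphs (Behrens et al., 2022). Hillar and Tran (2014) and Chaudhuri and Fiete (2017) built particular networks with very many error-correcting states, while Pradhan, Dasgupta and Sinha (2011) observed that modularity can improve Hebbian recall. There are also general upper bounds on numbers of fixed points, such as those of Aracena (2008) for Boolean networks and Curto and Morrison (2015) for threshold-linear ones, but these take no account of how stable the states are. We know of no earlier sharp bound at a given margin over all networks and all sets of patterns.

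Measuring robustness by Gardner's stability, required at every neuron, we obtain the following.

- Without self-couplings, no network holds more than $N/(1+\kappa^2)$ bits in fixed points, and only clusters reach this value (Section 4).
- A network that comes close to this bound must be close to modular, with a linear dependence that cannot be improved (Section 5).
- Cycles hold at most $N/\kappa^2$ bits. For $\kappa\ge1$ the same is true, to leading order, of trajectories much longer than $\ln(4\kappa^2)$, even with time-dependent synapses (Section 6).

The method is to watch a stored pattern through gradually decreasing Gaussian noise. Computing an entropy in this way is the idea behind the area theorems of coding theory (Méasson et al., 2005) and the entropy formula of stochastic localisation (Eldan, 2018). The closest precedent we know is due to Eldan and Shamir (2020). They derive a *lower* bound on entropy, in terms of the marginal entropies, from an upper bound on the covariances of all exponential tilts of a measure. Our first inequality runs the other way, and rests on the fact that a margin survives every tilt.

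## 2. Binary neurons on arbitrary networks

Consider $N$ neurons with activities $s_i=\pm1$ and fields
$$h_i(s)=w_i\cdot s-\theta_i .$$
The thresholds $\theta_i$ and the rows $w_i=(w_{ij})_j\neq0$ are real. We assume neither symmetry nor any restriction on signs or degrees. Norms are Euclidean.

For $\kappa>0$, a transition $s\to s'$ is **$\kappa$-stable** if
$$s_i'\,h_i(s)\ge\kappa\|w_i\|\qquad\text{for all } i. \tag{1}$$
In that case $s$ determines $s'$. A pattern $s$ is $\kappa$-stable if the transition $s\to s$ is, and we write $\mathcal F_\kappa$ for the set of such patterns.

The parameter $\kappa$ measures tolerance to noise. If each presynaptic signal receives independent Gaussian noise of variance $\varsigma^2$, then Eq. (1) says exactly that no neuron errs with probability greater than the standard Gaussian tail beyond $\kappa/\varsigma$. Under the thermal dynamics used in the thesis, neuron $i$ errs with probability $1/(1+e^{2s_i'h_i/T})$. If $\|w_i\|\le J$ for all $i$, keeping this probability at most $p<1/2$ requires Eq. (1) with $\kappa=\frac{T}{2J}\ln\frac{1-p}{p}$.

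Given a partition of the neurons into modules, write $i\sim j$ when $i$ and $j$ share a module. We shall call a network **perfectly clustered** if $\theta=0$ and
$$w_{ij}=\begin{cases}\omega_i\,\sigma_i\sigma_j & i\sim j,\ i\ne j,\\ 0&\text{otherwise,}\end{cases} \tag{2}$$
for some $\omega_i>0$ and $\sigma_i=\pm1$. The $\omega_i$ only rescale the fields, and the $\sigma_i$ only exchange the names of a neuron's two states. This is therefore Johnson's network with complete modules and no rewiring. If all modules have size $n\ge2$, there are $2^{N/n}$ patterns with $\sigma_is_i$ constant on each module, and their stability is $\kappa=\sqrt{n-1}$.

## 3. Listening through noise

Let $X$ be any random pattern and $Z$ an independent standard Gaussian vector. Suppose we observe
$$Y_t=tX+\sqrt t\,Z,\qquad t\ge0 .$$
Given $Y_t=y$, the law of $X$ is its original law reweighted by $e^{y\cdot X}$, so it has the same support. Entropies are in nats, and we set $I_t(X)=I(X;Y_t)$.

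Guo, Shamai and Verdú (2005) proved that, for any input with finite second moment,
$$\frac{d}{dt}I_t(X)=\frac12\sum_i E\operatorname{Var}(X_i\mid Y_t).$$
The signs of $Y_t$ recover $X$ with probability tending to one, so $I_t(X)\to H(X)$ and
$$H(X)=\frac12\int_0^\infty\sum_iE\operatorname{Var}(X_i\mid Y_t)\,dt. \tag{3}$$
Estimating $X_i$ by the sign of $Y_{t,i}$ also shows that $E\operatorname{Var}(X_i\mid Y_t)\le4P(Z_1>\sqrt t)\le2e^{-t/2}$. Hence
$$0\le I_t(X)\le\min\{Nt/2,\,H(X)\},\qquad H(X)-I_t(X)\le2Ne^{-t/2}\le 2N/t. \tag{4}$$

Now let $\xi=\pm1$ be a non-constant function of $X$, and define
$$a=\operatorname{Var}(\xi\mid Y_t),\qquad r=\tfrac12\big(E[X\mid Y_t,\xi=1]-E[X\mid Y_t,\xi=-1]\big).$$
Given $Y_t$, the vector $E[X\mid Y_t,\xi]$ equals $\xi r$ plus a constant. Its covariance therefore has trace $a\|r\|^2$, and $\operatorname{Cov}(\xi,X\mid Y_t)=ar$.

Apply the derivative formula to both terms of $I(\xi;Y_t)=I(X;Y_t)-I(X;Y_t\mid\xi)$. The law of total variance gives
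$$\frac d{dt}I(\xi;Y_t)=\frac12E\big[a\|r\|^2\big],\qquad H(\xi)=\frac12\int_0^\infty E\big[a\|r\|^2\big]\,dt. \tag{5}$$

Finally, suppose that $\xi\,(w\cdot X-\theta)\ge\kappa\|w\|$ throughout the support of $X$. Average this inequality under each of the two conditional laws that define $r$, and add the results. The threshold cancels, leaving
$$w\cdot r\ge\kappa\|w\|\qquad\text{for every value of the observation.} \tag{6}$$

## 4. The capacity of Cluster Reverberation

Assume there are no self-couplings, and allow each neuron its own margin $\kappa_i>0$. Let $X$ be supported on patterns with $s_ih_i(s)\ge\kappa_i\|w_i\|$ for all $i$.

For non-constant $X_i$, take $\xi=X_i$ above and call the resulting quantities $a_i$ and $r_i$. The $i$th coordinate of $r_i$ is $1$. The vector $w_i$ is orthogonal to that coordinate axis, and by Eq. (6) the component of $r_i$ along it is at least $\kappa_i$. Thus $\|r_i\|^2\ge1+\kappa_i^2$, and Eq. (5) yields
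$$\frac12\int_0^\infty E\operatorname{Var}(X_i\mid Y_t)\,dt\le\frac{H(X_i)}{1+\kappa_i^2}.$$
This also holds when $X_i$ is constant, since both sides vanish. Summing over $i$ and using Eq. (3),
$$H(X)\le\sum_i\frac{H(X_i)}{1+\kappa_i^2}. \tag{7}$$
Taking $X$ uniform on $\mathcal F_\kappa$ proves the inequality in our first result. The equality case is settled in Section 5.

**Theorem 1.** *For every $\kappa>0$ and every network without self-couplings,*
$$|\mathcal F_\kappa|\le2^{N/(1+\kappa^2)}.$$
*Equality holds if and only if $n=1+\kappa^2$ is an integer and the network is perfectly clustered with all modules of size $n$.*

Equation (7) also bounds the capacity of the thesis's model on any topology. Suppose all synapses have the same positive weight, thresholds are zero, there are no self-edges, and the in-degrees are $k_i\ge1$. Consider the patterns in which each neuron disagrees with at most a fraction $\lambda<1/2$ of its inputs. We may take $\kappa_i=(1-2\lambda)\sqrt{k_i}$, so these patterns carry at most
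$$\sum_i\frac1{1+(1-2\lambda)^2k_i}\quad\text{bits.}$$

Sparse coding offers no escape from clusters either. By Eq. (7) and concavity of the binary entropy $H_2$, the $\kappa$-stable patterns with at most a fraction $f\le1/2$ of active neurons carry at most $NH_2(f)/(1+\kappa^2)$ bits. Activating a fraction $f$ of the modules attains this to leading order, for fixed $f$ and integer $n=1+\kappa^2$, as $N/n\to\infty$.

## 5. Nearly optimal means nearly modular

A unique optimum would be of limited interest if quite different networks could come arbitrarily close to it. The next result, proved in the Appendix, rules this out.

**Theorem 2.** *There is an absolute constant $K$ with the following property. Let $\kappa>0$, $n=1+\kappa^2$ and $0\le\delta\le1$. If a network without self-couplings has $|\mathcal F_\kappa|\ge2^{(1-\delta)N/n}$, then there are signs $\sigma_i$ and a partition into modules of at most $3n$ neurons such that*
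$$\frac1{nN}\sum_{i\ne j}\left(\kappa\frac{w_{ij}}{\|w_i\|}-\sigma_i\sigma_j\mathbf 1_{i\sim j}\right)^2\le K\delta. \tag{8}$$

In particular, for $\kappa\ge1$, the mean fraction of squared synaptic weight that a neuron receives from outside its module obeys
$$\frac1N\sum_i\sum_{j\not\sim i}\frac{w_{ij}^2}{\|w_i\|^2}\le2K\delta .$$
For uniform weights and equal in-degrees, the left side is the proportion of edges between modules, which is the parameter $\lambda$ of the thesis. A small value of $\lambda$, which was an assumption there, is thus forced by near-maximal capacity.

We can now complete Theorem 1. If equality holds, Eq. (8) with $\delta=0$ shows that the weights have the form (2). Comparing the norms of rows shows that every module has size $n$. Equation (7) forces $H(X_i)=\ln2$, so both values of $s_i$ occur in $\mathcal F_\kappa$. For these weights $|w_i\cdot s|\le\kappa\|w_i\|$, so Eq. (1) gives $s_i\theta_i\le0$ for both values of $s_i$. Hence $\theta=0$. The converse was seen in Section 2.

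The linear dependence on $\delta$ is the best possible. Take an even number of complete modules of even size $m$, with unit weights and zero thresholds. Pair the modules, and join the neurons of paired modules with weights $\pm\alpha$, where $0<\alpha\le1/2$ and each neuron receives equally many of each sign. The added inputs cancel on patterns that are constant on modules. These $2^{N/m}$ patterns are therefore $\kappa$-stable with
$$\kappa^2=\frac{(m-1)^2}{m-1+m\alpha^2},$$
and the hypothesis of Theorem 2 holds with $\delta=1-n/m\le\alpha^2$. After normalisation, each of the $Nm$ added weights has modulus between $\alpha/2$ and $1/2$. Whatever the partition and signs, the left side of Eq. (8) is then at least $\alpha^2/4\ge\delta/4$.

## 6. Memories on the move

Information could also be kept circulating, as in the synfire chains of Abeles (1991). We now allow self-couplings and consider $\kappa$-stable transitions $X\to X'$. The difficulty is that the margin tells us how quickly listening to $X$ reveals $X'$, whereas Eq. (3) asks how quickly it reveals $X$.

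We compare the two using a result of Payaró and Palomar (2009, Section IV). Suppose a random vector $S$ with finitely many values is observed through independent Gaussian channels $\sqrt{t_k}\,S_k+Z_k$, and let $\Phi$ be its conditional covariance matrix. For positive $t_k$, the mutual information satisfies
$$\frac{\partial I}{\partial t_k}=\frac12E\,\Phi_{kk},\qquad \frac{\partial^2I}{\partial t_k\partial t_l}=-\frac12E\big[\Phi_{kl}^2\big].$$
By Schur's product theorem, it is jointly concave in the $t_k$. Both $I$ and its first derivatives extend continuously to $t_k=0$, by dominated convergence.

Take $S=(X,X')$, with signal-to-noise ratio $t-\beta$ for the coordinates of $X$ and $\beta$ for those of $X'$. The information is a concave function of $\beta\in[0,t]$, running from $I_t(X)$ to $I_t(X')$. It lies below its tangent at $\beta=0$, so
$$\frac{I_t(X')-I_t(X)}t\le\frac12\sum_i\Big(E\operatorname{Var}(X_i'\mid Y_t)-E\operatorname{Var}(X_i\mid Y_t)\Big), \tag{9}$$
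where $Y_t$ is still an observation of $X$ alone.

Suppose now that $X\to X'$ is always $\kappa$-stable and is one-to-one. Then $H(X')=H(X)$, and Eq. (4) makes the left side of Eq. (9) absolutely integrable. For each non-constant $\xi=X_i'$, Eq. (6) gives $\|r\|\ge\kappa$. Integrating Eq. (9), and using Eqs. (3) and (5), we obtain
$$H(X)+\int_0^\infty\frac{I_t(X')-I_t(X)}t\,dt\ \le\ \frac12\int_0^\infty\sum_iE\operatorname{Var}(X_i'\mid Y_t)\,dt\ \le\ \frac1{\kappa^2}\sum_iH(X_i'). \tag{10}$$

### 6.1 Cycles

Let $\mathcal P_\kappa$ be the set of all states lying on cycles of $\kappa$-stable transitions, of whatever periods.

We shall say that a network consists of **rings of modules** if $\theta=0$ and there are a partition into modules, a permutation $\pi$ of the modules, signs $\sigma_i,\tau_B$ and numbers $\omega_i>0$ such that
$$w_{ij}=\omega_i\,\tau_B\,\sigma_i\sigma_j\,\mathbf 1_{j\in\pi(B)}\qquad\text{for } i\in B.$$
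At each step, every module copies or negates the bit held by its predecessor.

**Theorem 3.** *For every $\kappa>0$ and every network, with or without self-couplings,*
$$|\mathcal P_\kappa|\le2^{N/\kappa^2}.$$
*Equality holds if and only if $\kappa^2$ is an integer and the network consists of rings of modules of size $\kappa^2$.*

*Proof.* Take $X$ uniform on $\mathcal P_\kappa$. The dynamics permutes this set, so $X'$ has the same law as $X$. The first integral in Eq. (10) vanishes, and the bound follows. Rings of modules of size $\kappa^2$ attain it, since they permute the patterns with $\sigma_is_i$ constant on modules.

Suppose equality holds. Rescale each row and its threshold so that $\|w_i\|=\kappa$, and let $W$ be the weight matrix. All $H(X_i')$ equal $\ln2$, so $EX'=EX=0$.

For $\xi=X_i'$, the continuous non-negative function $t\mapsto E[a(\|r\|^2-\kappa^2)]$ has integral zero. It therefore vanishes at $t=0$, where $a=1$ and $r=E[X_i'X]$. Together with Eq. (6), this gives $E[X_i'X]=w_i$. Hence $E[X_i'h_i(X)]=\kappa^2$, and Eq. (1) must always be an equality: $h_i(X)=\kappa^2X_i'$. Taking expectations shows that $\theta=0$.

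Put $C=E[XX^{\mathsf T}]=E[X'X'^{\mathsf T}]$. From $X'=WX/\kappa^2$ we get
$$W=E[X'X^{\mathsf T}]=WC/\kappa^2,\qquad C=WCW^{\mathsf T}/\kappa^4=WW^{\mathsf T}/\kappa^2 .$$
The first identity puts the row space of $W$ inside the $\kappa^2$-eigenspace of $C$. The second says that $C$ and $W$ have the same rank. So every non-zero eigenvalue of $C$ is $\kappa^2$, and since its trace is $N$, its rank is $M=N/\kappa^2$.

The $2^M$ points of $\mathcal P_\kappa$ thus span a space of dimension $M$. As in the counting argument of Odlyzko (1988), choose $M$ coordinates $\zeta_1,\dots,\zeta_M$ that parametrise this space. They must take all $2^M$ sign patterns. A linear form with coefficients $c_k$ that is $\pm1$ on the whole cube has $\sum c_k^2=\sum|c_k|=1$, and so equals some $\pm\zeta_k$. This groups the neurons into modules, with $X_j=\sigma_j\zeta_B$ for $j\in B$. The module sizes are the non-zero eigenvalues of $C$, and hence equal $\kappa^2$.

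Each $X_i'$ is also such a linear form, and $X'\in\mathcal P_\kappa$. Therefore $X_i'=\sigma_i\tau_B\zeta_{\pi(B)}$ for $i\in B$, with some signs $\tau_B$ and some map $\pi$. This map is a permutation because $X'$ is uniform on $\mathcal P_\kappa$. Finally, $w_{ij}=E[X_i'X_j]$ has the required form. ∎

### 6.2 Transients

A short-term memory need only last for a finite time, and the synapses might meanwhile vary. Equation (10) covers this situation too, because its first integral telescopes.

**Theorem 4.** *Let $\kappa\ge1$, and let $L>2\ln(4\kappa^2)$ be an integer. Prescribe weights and thresholds for each of $L$ steps, independently of the state, with self-couplings allowed. The number $R$ of distinct final states of $\kappa$-stable trajectories of $L$ steps satisfies*
$$\log_2R\le\frac N{\kappa^2}\left(1-\frac{2\ln(4\kappa^2)}L\right)^{-1}.$$

*Proof.* Put $H=\ln R$. We may assume that $H>N\ln2/\kappa^2$. Select one trajectory for each final state, and let $X^0,\dots,X^L$ be uniformly distributed among those selected. Trajectories that meet cannot separate, so every step is one-to-one and every $X^\ell$ has entropy $H$. Summing Eq. (10) over the steps gives
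$$LH\le\frac{LN\ln2}{\kappa^2}+\int_0^\infty\frac{I_t(X^0)-I_t(X^L)}t\,dt .$$
By Eq. (4), the numerator is at most $\min\{Nt/2,\,H,\,2N/t\}$. Splitting the integral at $t=2H/N$ and $t=2N/H$ bounds it by $2H\ln(eN/H)$. Since $eN/H<e\kappa^2/\ln2<4\kappa^2$, the result follows. ∎

Some restriction on $L$ is necessary. Divide the neurons into blocks of size $m$, a power of two. Give each block a Hadamard weight matrix and thresholds $m/2$. Presenting the $l$th row of the matrix then activates only the $l$th neuron, with stability $\kappa=\sqrt m/2$. A single step can therefore carry $\frac{N}{4\kappa^2}\log_2(4\kappa^2)$ bits, which exceeds $N/\kappa^2$ by an unbounded factor.

## 7. Discussion

When robustness means a normalised margin at every neuron, the cost of Cluster Reverberation cannot be avoided. Without self-couplings, each bit held in fixed points needs at least $1+\kappa^2$ neurons, however the synapses were chosen or learned. Any procedure that brought a network close to this limit would also make it close to modular. Letting the information circulate saves at most one neuron per bit.

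The margin condition matters. Our theorems do not bound the basins of attraction obtained by correcting errors over many steps, nor memories in which some neurons are allowed to be unstable. There is thus no conflict with the networks of Chaudhuri and Fiete (2017), which combine large basins with a positive number of bits per neuron. Theorem 1 says only that the margin of such a family of patterns must stay bounded.

Several questions remain. The constant $K$ in our proof is large, and we have not tried to optimise it. We have not determined the exact optimum when $1+\kappa^2$ is not an integer dividing $N$, nor proved an analogue of Theorem 2 for cycles. It would also be interesting to know which networks are best when, as in the thesis, they must respond to weak stimuli as well as retain them.

## Appendix. From capacity to modules

Here we prove Theorem 2. We write $A\lesssim B$ when $A$ is at most an absolute constant times $B$. The idea is that near-equality forces each $r_i$ to be almost deterministic. Since covariances are symmetric, connected neurons must then have conditional variances that fluctuate together, and this requires their weight vectors to be almost parallel.

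### A.1 Sharing out the deficit

Rescale each row and its threshold so that $\|w_i\|=\kappa$. With $e_i$ the $i$th coordinate vector, put
$$v_i=e_i+w_i,\qquad u_i=v_i/\sqrt n,\qquad\rho_{ij}=u_i\cdot u_j,\qquad d_{ij}=\sqrt{1-\rho_{ij}^2}.$$
The $u_i$ are unit vectors. The $d_{ij}$ obey the triangle inequality, since $\sqrt2\,d_{ij}$ is the Frobenius distance between $u_iu_i^{\mathsf T}$ and $u_ju_j^{\mathsf T}$.

Let $X$ be uniform on $\mathcal F_\kappa$. Stability means that
$$v_i\cdot X-\theta_i=X_i(n+g_i),\qquad g_i=g_i(X)\ge0. \tag{11}$$
Write $m_i=E[X_i\mid Y_t]$, $a_i=1-m_i^2$ and $\bar g_i=E[g_i\mid Y_t]$. Define $r_i$ as in Section 4, setting $r_i=v_i$ if $X_i$ is constant. In all cases, as functions of the observation $y$,
$$\nabla m_i=\operatorname{Cov}(X_i,X\mid Y_t=y)=a_ir_i,\qquad\nabla a_i=-2m_ia_ir_i. \tag{12}$$

For non-constant $X_i$, Eq. (11) gives
$$2(v_i\cdot r_i-n)=E[g_i\mid Y_t,X_i=1]+E[g_i\mid Y_t,X_i=-1]\ge\bar g_i .$$
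Since $\|r_i\|^2-n=\|r_i-v_i\|^2+2(v_i\cdot r_i-n)$, every $i$ satisfies
$$D_i(t):=E\big[a_i(\|r_i\|^2-n)\big]\ge E\big[a_i\|r_i-v_i\|^2\big]+E[a_i\bar g_i].$$

Set $\Delta_i=\ln2-H(X_i)+\frac12\int_0^\infty D_i(t)\,dt$. By Eqs. (3) and (5),
$$\sum_i\Delta_i=N\ln2-nH(X)\le\delta N\ln2 .$$
There is therefore a $t$ with $\frac1{16}\le nt\le\frac18$ and $\sum_iD_i(t)\le32\,n\delta N\ln2$. Fix this $t$ from now on, and put $\epsilon_i=(\Delta_i+D_i(t)/n)^{1/2}$. Then
$$\sum_i\epsilon_i^2\le23\,\delta N,\qquad E\big[a_i\|r_i-v_i\|^2\big]\le n\epsilon_i^2,\qquad E[a_i\bar g_i]\le n\epsilon_i^2. \tag{13}$$
As $a_i\le1$, we also have $E[a_i\|r_i-v_i\|]\le\sqrt n\,\epsilon_i$.

Call $i$ *good* if $\epsilon_i\le1/20$. All but $O(\delta N)$ neurons are good. If $i$ is good then $X_i$ is non-constant, because $\Delta_i<\ln2$.

### A.2 Good neurons are partly revealed

By Pinsker's inequality and Eq. (5),
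$$\tfrac12Em_i^2\le\ln2-H(X_i\mid Y_t)\le\Delta_i+nt/2 .$$
For good $i$ and $j$, possibly equal, it follows that
$$Em_i^2\le\tfrac14,\qquad Ea_i\ge\tfrac34,\qquad E[a_ia_j]\ge1-Em_i^2-Em_j^2\ge\tfrac12. \tag{14}$$

For good $i$, let $\Lambda_i=\operatorname{artanh}m_i$. Its gradient is $r_i$, and $u_i\cdot r_i\ge\sqrt n$ everywhere. Condition on $X$ and on the component of $Z$ orthogonal to $u_i$. Then $\Lambda_i$ is an increasing function of the standard Gaussian $u_i\cdot Z$, with slope at least $\sqrt{nt}\ge1/4$. The event $|\Lambda_i|\le1/16$ confines that Gaussian to an interval of length at most $1/2$, and so has probability less than $1/4$.

Also $P(m_i^2\ge1/2)\le1/2$, by Eq. (14). With probability at least $1/4$, neither event occurs. Hence
$$E[m_i^2a_i]\ge c_0:=\tfrac18\tanh^2(1/16)\qquad\text{for good } i. \tag{15}$$

### A.3 Connected neurons have nearly parallel inputs

Symmetry of the covariance gives $a_ir_{ij}=a_jr_{ji}$, so
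$$Q_{ij}:=v_{ij}a_i-v_{ji}a_j=a_i(v_{ij}-r_{ij})-a_j(v_{ji}-r_{ji}).$$
Let $q_{ij}=(EQ_{ij}^2)^{1/2}$. By Eq. (13),
$$\sum_{i,j}q_{ij}^2\le4n\sum_i\epsilon_i^2\lesssim\delta nN. \tag{16}$$

Let $i$ be good and $j$ arbitrary. Taking the expectation of $Q_{ij}$ and using Eq. (14) gives
$$\tfrac34|v_{ij}|\le q_{ij}+|v_{ji}|. \tag{17}$$

If $d_{ij}>0$, let $z=(u_i-\rho_{ij}u_j)/d_{ij}$. This is a unit vector with $z\cdot v_j=0$ and $z\cdot v_i=\sqrt n\,d_{ij}$. Integrate by parts in $Z$, condition on $Y_t$, and use Eq. (12):
$$\begin{aligned}E\big[X_i\,(z\cdot Z)\,Q_{ij}\big]&=\sqrt t\,E\big[m_i\,z\cdot\nabla Q_{ij}\big]\\&=-2\sqrt t\,\Big(v_{ij}E[m_i^2a_i\,z\cdot r_i]-v_{ji}E[m_im_ja_j\,z\cdot r_j]\Big).\end{aligned}$$
The left side has modulus at most $q_{ij}$, by Cauchy–Schwarz. By Eqs. (13) and (15), the first expectation on the last line is at least $\sqrt n\,(c_0d_{ij}-\epsilon_i)$. The second has modulus at most $\sqrt n\,\epsilon_j$. Since $\sqrt{nt}\ge1/4$,
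$$c_0|v_{ij}|\,d_{ij}\le2q_{ij}+|v_{ij}|\,\epsilon_i+|v_{ji}|\,\epsilon_j .$$
This holds trivially if $d_{ij}=0$.

Define $b_i=(\sum_ju_{ij}^2d_{ij}^2)^{1/2}$. Square the last inequality and sum over good $i$ and all $j$. Using Eq. (16) and the fact that every row $v_i$ has squared norm $n$, we find
$$\sum_{i\text{ good}}b_i^2\lesssim\delta N. \tag{18}$$

### A.4 Weights are close to overlaps

Let $i$ and $j$ be good. Take the conditional covariance of $X_i$ with both sides of Eq. (11), written for neuron $j$. This gives
$$|a_i\,r_i\cdot v_j-n\,a_ir_{ij}|=|\operatorname{Cov}(X_i,X_jg_j\mid Y_t)|\le2\bar g_j .$$
Also $|r_i\cdot v_j/n-\rho_{ij}|\le\|r_i-v_i\|/\sqrt n$. Therefore
$$a_ia_j|v_{ij}-\rho_{ij}|\le a_i|v_{ij}-r_{ij}|+\frac{a_i\|r_i-v_i\|}{\sqrt n}+\frac{2a_j\bar g_j}n .$$
Put $p_{ij}=E[a_i|v_{ij}-r_{ij}|]$. Taking expectations, and using Eqs. (13) and (14) together with $2\epsilon_j^2\le\epsilon_j$, we obtain
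$$|v_{ij}-\rho_{ij}|\le2(p_{ij}+\epsilon_i+\epsilon_j),\qquad\sum_jp_{ij}^2\le n\epsilon_i^2. \tag{19}$$

### A.5 The modules

Let $G$ be the set of good neurons with $b_i\le1/20$. By Eqs. (13) and (18), $|G^c|\lesssim\delta N$. For $i,j\in G$, the triangle inequality and Cauchy–Schwarz give
$$|\rho_{ij}|\,d_{ij}\le\sum_l|u_{il}||u_{jl}|(d_{il}+d_{jl})\le b_i+b_j .$$
So $d_{ij}\le1/\sqrt2$ implies $d_{ij}\le\sqrt2\,(b_i+b_j)<1/7$. By the triangle inequality, $d_{ij}\le1/\sqrt2$ is then an equivalence relation on $G$. We take its classes as modules. Each neuron outside $G$ forms a module of its own, with $\sigma_i=1$.

In each class $B$, choose a neuron $o$ and put $\sigma_i=\operatorname{sign}\rho_{io}$. Every $\sigma_iu_i$ is within an angle $\arcsin(1/7)$ of $u_o$, so $\sigma_i\sigma_j\rho_{ij}>0$ for $i,j\in B$. Consequently
$$|\rho_{ij}-\sigma_i\sigma_j|=1-|\rho_{ij}|\le d_{ij}^2\le b_i+b_j .$$
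With $\gamma_i=2\epsilon_i+b_i\le3/20$, Eq. (19) now gives
$$|v_{ij}-\sigma_i\sigma_j|\le2p_{ij}+\gamma_i+\gamma_j\qquad(i,j\in B). \tag{20}$$
In particular, $|v_{ij}|+2p_{ij}\ge0.7$. Taking the Euclidean norm over $j\in B$ yields $0.7\sqrt{|B|}\le1.1\sqrt n$, and so $|B|\le3n$.

It remains to sum $(v_{ij}-\sigma_i\sigma_j\mathbf 1_{i\sim j})^2$ over four kinds of ordered pairs.

- Pairs in the same class contribute $\lesssim n\sum_{i\in G}(\epsilon_i^2+b_i^2)$, by Eqs. (19) and (20) and the bound $|B|\le3n$.
- Pairs in different classes have $d_{ij}^2>1/2$, and contribute at most $2n\sum_{i\in G}b_i^2$.
- Pairs with $i\in G$ and $j\notin G$ contribute $\lesssim\sum_{i,j}q_{ij}^2+n|G^c|$, by Eq. (17).
- Pairs with $i\notin G$ contribute at most $n|G^c|$.

Each contribution is $\lesssim\delta nN$. Since $v_{ij}=\kappa w_{ij}/\|w_i\|$ for $i\ne j$, this proves Eq. (8). ∎
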